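# The Price of Model Passing in Asynchronous Decentralized Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous learners can forward individual gradients, or they can pass model-size messages, as gossip and push-sum do. With forwarding, the regret depends only on the staleness $\tau$ of the available information, however slow some learners are. We prove that model passing cannot match forwarding on all schedules. Our bounds hold for arbitrary messages of $k$ bits per coordinate, in every dimension, even when each learner is told the structure of its causal past for free.

The first bound concerns i.i.d. linear losses, on which forwarding has regret $O(\sqrt T+\tau)$. For $k\lesssim\tau^{1/3}/\log\tau$ and $T\ge\tau$, every randomized algorithm has expected regret $\Omega\big(\sqrt T\,(\tau/(k\log\tau)^3)^{1/10}\big)$ on some oblivious schedule with $O(T)$ short-lived learners, some of which only relay. Linear speed-up is therefore impossible in this setting.

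The second bound concerns adversarial losses, on which forwarding has regret $O(\sqrt{\tau T})$. For $k\le\tau/32$, every deterministic algorithm can be forced to regret $\Omega(\sqrt{\Gamma T}/k)$ with $O(k\Gamma/\tau)$ learners, where $\Gamma\in[\tau,T]$ bounds the delay of the slowest learner or message. This is tight up to a logarithmic factor for messages of logarithmic precision.

## 1 Introduction

Synchronous distributed learning proceeds at the pace of its slowest participant. To address this straggler problem, Jiang, Zhang, Gu and Zhu [10] introduced asynchronous decentralized online convex optimization and the algorithm AD-OGP. Their learners exchange models. They present this as the efficient alternative to the approach of Hsieh et al. [9], in which learners forward individual gradients.

The two approaches have guarantees of different kinds. The regret of forwarding depends on how quickly each gradient can spread along its *fastest* route. A learner may hand over its gradient and disappear without harm. The bound for AD-OGP depends on the longest message delay and the longest time between updates of any learner. The straggler has left the protocol, but it remains in the bound.

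We ask whether some better algorithm with model-size messages can always do what forwarding does. Bandwidth alone is no obstacle, since a sum of gradients is no longer than one gradient, up to logarithmic factors. The difficulty is duplication. A learner that combines several messages cannot know which of their contents will also arrive by another route. Once the overlap is discovered, the learners that could repair it may be gone.

We show that no coding scheme overcomes this difficulty on worst-case schedules.

- **No linear speed-up (Theorem 1).** On i.i.d. linear losses with $T\ge\tau^2$, forwarding learns as well as one machine holding all $T$ samples. With $O(T)$ short-lived learners and $k$ bits per coordinate, any randomized algorithm can be held to the accuracy of an $\tilde O((k^3/\tau)^{1/5})$ fraction of the samples.
- **The slowest learner governs deterministic algorithms (Theorem 2).** On adversarial losses, with $k\le\tau/32$ and enough learners, the regret grows with the square root of the worst delay. This holds even though every gradient has a fast route.
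- **Forwarding is nearly incompressible (Corollary 1).** A deterministic algorithm whose regret is sublinear uniformly in the number of learners needs $\Omega(\tau)$ bits per coordinate. Forwarding uses only a logarithmic factor more.

Section 2 reviews earlier work, and Section 3 states the framework and results. Section 4 records the upper bounds used for comparison. Sections 5 and 6 prove the two theorems, and Section 7 discusses their limits.

## 2 Related Work

We discuss two lines of research: decentralized online learning, and estimation and aggregation under communication constraints.

### 2.1 Decentralized Online Learning

For synchronous networks, nearly optimal regret is known with exact communication [18] and with compressed communication [20]. Unknown feedback delays are treated in [16]. In these works every learner takes part in every round, so communication errors can be corrected later. Van der Hoeven et al. [17] study bit-limited gradient forwarding on a fixed graph with one active learner per round.

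Delay $\tau$ costs $\Theta(\sqrt{\tau T})$ on adversarial losses [19], and Hsieh et al. [9] attain this rate with many asynchronous agents. On smooth i.i.d. losses, delay affects only lower-order terms [7]. This is the linear speed-up that motivates distributed training.

### 2.2 Distributed Estimation and Aggregation

Lower bounds for distributed estimation [21, 3] describe the loss of accuracy when messages are short compared with the dimension. For Gaussian means, that loss disappears at logarithmically many bits per coordinate.

Double counting is a classical concern in sensor networks [15]. Kuhn and Oshman [11] and Chen et al. [6] prove lower bounds for scalar aggregation in directed and in failure-prone networks. These bounds lose their force once a message can describe the whole network. That is the usual situation when the payload is a large model, and it is also where network coding becomes effective [8].

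The present work differs in three respects. *First*, each message may hold many full vectors, and descriptions of the past are free. *Second*, we assume no linear or averaging structure. *Third*, the duplicated data make the messages dependent, so their information does not simply add. We handle this by combining correlation rounding [14, 2] with the Brascamp–Lieb inequality [1, 4], following Lieb's route to the entropy power inequality [12]. We know of no earlier regret separation between forwarding and model passing in this regime.

## 3 Framework and Main Results

We use the framework of [10] on the complete graph with immediate feedback, and we also allow learners to relay without predicting. Remark 2 shows that this addition is inessential.

The decision set $\mathcal K$ is the unit ball of $\mathbb R^n$. An execution is a sequence of predictions, broadcasts and deliveries. At prediction $t\in\{1,\dots,T\}$, a learner $i_t$ plays its model $w_{i_t}(t)\in\mathcal K$. It then observes a subgradient $g_t$ of a convex $1$-Lipschitz loss $f_t$ at that point.

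A learner broadcasts after each of its predictions, and at any other moment that the *schedule* prescribes. The schedule also decides who predicts and when each copy of a broadcast is delivered. As in [10], the regret of a reference learner $j$ is

$$\mathbf{Regret}_j=\sum_{t=1}^T f_t(w_j(t))-\min_{w\in\mathcal K}\sum_{t=1}^T f_t(w).$$

For an integer $k\ge1$, a **$k$-bit algorithm** sends messages of $B=kn$ bits. For example, AD-OGP in finite precision is a deterministic $k$-bit algorithm, with $k$ proportional to the word length.

Memory and computation are unlimited, and randomized algorithms may share coins. Every learner knows the current prediction count for free. It also knows the part of the schedule in its causal past, meaning all events from which a chain of messages has reached it.

We measure a schedule in two ways.

- It has **staleness $\tau$** if, whenever $s\le t-\tau$, prediction $s$ is in the causal past of both $i_t$ and $j$ at prediction $t$.
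- It has **delay bound $\Gamma$** if every message is delivered before $\Gamma$ further predictions are made, and no learner is silent for more than $\Gamma$ consecutive predictions.

Staleness concerns the fastest routes, whereas the delay bound concerns the slowest.

**Theorem 1.** *Let $n,k\ge1$ and $T\ge\tau\ge2$, and suppose that*

$$\varepsilon:=2\Big(\frac{k^3\log_2^3\tau}{\tau}\Big)^{1/5}\le\frac12 .$$

*For every randomized $k$-bit algorithm, there are a fixed schedule with staleness $\tau$ and at most $6T$ learners, and a distribution of i.i.d. linear losses, such that*

$$\mathbb E\,\mathbf{Regret}_j\ge\frac1{51}\sqrt{T/\varepsilon}.$$

**Theorem 2.** *Let $n,k\ge1$ and $32k\le\tau\le\Gamma\le T$. For every deterministic $k$-bit algorithm, there are a schedule with staleness $\tau$, delay bound $\Gamma$ and at most $34k\Gamma/\tau$ learners, and a sequence of linear losses, such that*

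$$\mathbf{Regret}_j\ge\frac{\sqrt{\Gamma T}}{5000\,k}.$$

**Corollary 1.** *Fix $n$, $k$ and $\tau$. If a deterministic $k$-bit algorithm has regret $o(T)$ uniformly over all schedules with staleness $\tau$ and all numbers of learners, then $k>\tau/32$.*

## 4 The Guarantees of Gradient Forwarding

The following bounds are standard in substance [19, 7, 9]. We include them to make the comparison precise.

**Proposition 1.** *Deterministic $k$-bit algorithms achieve regret $O(\sqrt{dT})$ on convex losses, and expected regret $O(\sqrt T+d)$ on i.i.d. linear losses, in each of these cases:*

*(a) the schedule has staleness $d=\tau$, and $k=O(\tau\log(2nT))$;*

*(b) the schedule has delay bound $d=\Gamma$, and $k=O(\log(2nT))$.*

*Proof.* Round each gradient toward zero, with error at most $1/T$ in norm. This costs $O(1)$ regret, and any sum of rounded gradients takes $O(n\log(2nT))$ bits.

We first show that $i_t$ and $j$ can compute $G_t=\sum_{s\le t-d}g_s$. In case (b), each learner simply broadcasts its latest gradient.

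In case (a), let $s^*$ be the latest prediction in a learner's causal past. The learner stores and sends the sum of all gradients up to the cutoff $s^*-\tau$, together with the at most $\tau$ later gradients that have reached it. To merge two such records, it keeps the sum with the later cutoff and the union of the gradients beyond that cutoff. By the definition of staleness, the record determines $G_t$. In particular, $i_t$ can advance its cutoff after predicting.

For convex losses, both learners play $\Pi_{\mathcal K}(-\eta G_t)$. This point is within $\eta d$ of $\Pi_{\mathcal K}(-\eta\sum_{s\le t}g_s)$. The be-the-leader inequality therefore bounds the regret by $1/(2\eta)+\eta dT$, and we take $\eta=(dT)^{-1/2}$.

For i.i.d. linear losses with mean gradient $\mu$, play a minimizer of $\langle G_t,\cdot\rangle$. For $t>d$, the expected excess loss is at most $2\,\mathbb E\|G_t/(t-d)-\mu\|\le2/\sqrt{t-d}$. Finally, $\mathbb E\|\sum_tg_t\|\le T\|\mu\|+\sqrt T$. Summing proves the claim. □

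Part (a) is the benchmark for both theorems. Part (b) shows that Theorem 2 is tight up to a logarithmic factor at $k=\Theta(\log(2nT))$.

**Remark 1.** Determinism is needed in Theorem 2. Borrowing the sampling idea of label-efficient prediction [5], use shared coins to keep one random gradient from each block of $\tau$ predictions, and give it weight $\tau$. The record in case (a) then holds $O(1)$ vectors. On linear losses and schedules fixed in advance, the expected regret is $O(\sqrt{\tau T})$. This method discards most of the data. Theorem 1 shows that on some schedules every method effectively does so.

## 5 Proof of Theorem 1

The proof has three steps. First, we build a schedule in which each useful sample is hidden among duplicates. Second, we show that a tree of merges cannot recover the sum of the hidden samples. Third, we convert this loss of information into regret.

Information is measured in nats, and $h$ denotes differential entropy. We use three standard facts.

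**Lemma 1.** *Let $Y_1,\dots,Y_p$ be independent, and let $W$ be any random element.*

*(a) If $M$ takes at most $2^B$ values, then $\sum_aI(Y_a;M)\le B$.*

*(b) If $A$ is a uniform $K$-subset of $\{1,\dots,p\}$, independent of $(Y,W)$, then $I(Y_A;W\mid A)\le\frac Kp I(Y;W)$.*

*(c) If $S\sim\mathcal N(0,I_n)$, then $\mathbb E\|\mathbb E[S\mid W]\|^2\le2I(S;W)$.*

*Proof.* By independence, $I(Y_a;W\mid Y_{<a})=I(Y_a;W,Y_{<a})$. Taking $W=M$ and applying the chain rule gives (a). Along a uniformly random ordering, these increments are nondecreasing in expectation, which gives (b). For (c), a distribution with mean $x$ has divergence at least $\|x\|^2/2$ from $\mathcal N(0,I_n)$. □

### 5.1 Hide Each Sample among Duplicates

Let $N=2^L$ be the largest power of two not exceeding $\tau/2$, and set

$$P=\lfloor\varepsilon N\rfloor,\qquad K=\lceil k/\varepsilon\rceil,\qquad \delta=\varepsilon/L,\qquad D=\lceil 2k/\delta^2\rceil .$$

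Since $N>\tau/4$, we have $\varepsilon^5N\ge8k^3L^3$. Hence

$$P\ge\frac{7k^3L^3}{\varepsilon^4},\qquad K\le\frac{2k}{\varepsilon}\le P,\qquad D\le\frac{3kL^2}{\varepsilon^2}.\tag{1}$$

**The schedule.** The execution is divided into windows. Each window uses a fresh group of $N+P$ *sources* and $2N-1$ *relays*. The relays form a complete binary tree with $N$ leaves.

Choose a uniform injection $\sigma$ from the leaves to the sources, and call $\sigma(i)$ the *private source* of leaf $i$. The remaining $P$ sources form the *pool*. For each leaf $i$, independently choose a uniform $K$-subset $A_i$ of the pool. The window then runs as follows.

1. Learner $j$ broadcasts, and the whole group receives the message.
2. In order of identity, each source predicts once and broadcasts.
3. Each leaf $i$ receives the messages of the sources in $J_i=A_i\cup\{\sigma(i)\}$, in order of identity, and broadcasts.
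4. From the leaves upward, each internal relay receives the messages of its two children and broadcasts.
5. Learner $j$ receives the message of the root.

All other copies are delivered after prediction $T$. We use $R=\lceil T/(N+P)\rceil$ independent windows and stop at prediction $T$. The staleness is at most $N+P\le\tau$. There are at most $6T$ learners, and $RN\le3T/2$.

**The losses.** Given $\theta\in\mathbb R^n$, source $a$ receives the linear loss with gradient

$$\operatorname{sgn}(\theta+Y_a)/\sqrt n,$$

where the $Y_a\sim\mathcal N(0,I_n)$ are independent and the sign is taken coordinatewise. We will draw $\theta$ at random as well. Since none of these choices depends on the algorithm, we may fix its coins and treat it as deterministic.

Until the end of Section 5.2, fix $\theta$, one window, and everything before that window. The message of leaf $i$ is then a function of $J_i$ and $(Y_a)_{a\in J_i}$. The free information does not tell the leaf which member of $J_i$ is private.

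Now fix $\sigma$ too, and let $Z$ collect the vectors $Y_a$ of the pool. For a relay $v$, define:

- $\mathcal A_v$, the sets $A_i$ of the leaves below $v$;
- $U_v$, the sets $\mathcal A_v$ together with the private vectors $Y_{\sigma(i)}$ of those leaves;
- $S_v$, the sum of those private vectors, normalized to have law $\mathcal N(0,I_n)$.

The message of $v$ has the form $M_v=\phi_v(U_v,Z)$. The variables $U_v$ of disjoint subtrees and the pool $Z$ are mutually independent.

Relays above $v$ may learn something about the pool and use it to decode $M_v$. To account for this, define

$$Q_v(b)=\sup_W\ I(S_v;\ \mathcal A_v,M_v,W).$$

The supremum ranges over all side information $W$, on any extension of the probability space, such that $(W,Z)$ is independent of $U_v$ and $I(W;Z)\le b$.

**Lemma 2.** *For every leaf $i$, we have $Q_i(b)\le\iota_i(\sigma)+Kb/P$, where $\mathbb E_\sigma\,\iota_i(\sigma)\le B/(K+1)$.*

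*Proof.* Write $Y=Y_{\sigma(i)}$ and $\iota_i(\sigma)=I(Y;M_i\mid A_i)$. For any admissible $W$,

$$\begin{aligned}I(Y;A_i,M_i,W)&=\iota_i(\sigma)+I(Y;W\mid M_i,A_i)\\&\le\iota_i(\sigma)+I(Y,Z_{A_i};W\mid A_i)\\&=\iota_i(\sigma)+I(Z_{A_i};W\mid A_i).\end{aligned}$$

The inequality holds because $M_i$ is a function of $(A_i,Y,Z_{A_i})$. The last equality holds because $Y$ is independent of $(A_i,Z,W)$. By Lemma 1(b), the final term is at most $Kb/P$.

When $\sigma$ is random, $\sigma(i)$ is uniform in $J_i$ given $J_i$. Applying Lemma 1(a) to the $K+1$ vectors indexed by $J_i$ bounds the mean of $\iota_i$. □

### 5.2 Track the Information through the Tree

Lemma 2 alone is insufficient. A noisy copy of a sum says very little about each summand, yet a great deal about the sum. We need to show that information about *normalized* sums barely grows at a merge.

For independent children, this is the entropy power inequality. The next lemma is a version that tolerates weak dependence.

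**Lemma 3.** *Let $S_1,S_2\sim\mathcal N(0,I_n)$ and $W$ be mutually independent, and put $S=(S_1+S_2)/\sqrt2$. Let $V_1,V_2$ take finitely many values, and set*

$$I_1=I(S_1;V_1,W),\qquad I_2=I(S_2;V_2,W),\qquad \gamma=I(S_1,V_1;S_2,V_2\mid W).$$

*Then for $0<\delta\le1/2$,*

$$I(S;V_1,V_2,W)\le\frac{I_1+I_2}2+\frac\gamma\delta+\frac{\delta n}2 .$$

*Proof.* We use the geometric Brascamp–Lieb inequality [1, 4]. Suppose linear maps $T_i:\mathbb R^{2n}\to\mathbb R^n$ and numbers $c_i>0$ satisfy $T_iT_i^\top=I_n$ and $\sum_ic_iT_i^\top T_i=I_{2n}$. The inequality states that

$$\int\prod_ip_i(T_ix)^{c_i}\,dx\le1$$

for all probability densities $p_i$. Take $p_i$ to be the density of $T_i\xi$ for a random vector $\xi$. Jensen's inequality then gives $h(\xi)\le\sum_ic_ih(T_i\xi)$, provided these entropies are finite.

Choose $\alpha\in(0,\pi/2)$ with $\sin^2\alpha=1/(2-\delta)$, and let

$$T_{1,2}\,\xi=\xi_1\cos\alpha\pm\xi_2\sin\alpha,\qquad T_3\,\xi=\xi_1,\qquad c_1=c_2=1-\delta/2,\qquad c_3=\delta .$$

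These satisfy the hypotheses. Define $\xi$ by $T_1\xi=S_1$ and $T_2\xi=S_2$, so that $\xi_1=S/(\sqrt2\cos\alpha)$. The map $\xi\mapsto(S_1,S_2)$ has Jacobian $(\sin2\alpha)^n\le1$. Moreover,

$$-\ln(2\cos^2\alpha)=\ln\frac{1-\delta/2}{1-\delta}\le\delta .$$

Put $V=(V_1,V_2,W)$. Given $V$, the density of $(S_1,S_2)$ is bounded by a multiple of the Gaussian density, so all the entropies are finite. Applying the inequality conditionally and averaging gives

$$h(S_1,S_2\mid V)\le(1-\tfrac\delta2)\big(h(S_1\mid V)+h(S_2\mid V)\big)+\delta\,h(S\mid V)+\tfrac{\delta^2n}2 .$$

Write $h_0=h(S_1)$. Since $h(S_i\mid V)\le h_0-I_i$, it follows that

$$h(S_1,S_2\mid V)\le2h_0-(1-\tfrac\delta2)(I_1+I_2)-\delta\, I(S;V)+\tfrac{\delta^2n}2.\tag{2}$$

In the other direction, the chain rule gives

$$h(S_1,S_2\mid V)=2h_0-I_1-I_2-I(S_1;V_2\mid V_1,W)-I(S_2;S_1,V_1\mid V_2,W).$$

The last two informations sum to at most

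$$I(S_1,V_1;V_2\mid W)+I(S_1,V_1;S_2\mid V_2,W)=\gamma .$$

Hence $h(S_1,S_2\mid V)\ge2h_0-I_1-I_2-\gamma$. Comparing with (2) and dividing by $\delta$ proves the lemma. □

The two children of a relay share the pool, so they may be strongly dependent. Revealing the whole pool would make them independent, but it would also undo the hiding. Instead, we reveal a limited number of independent reruns of one child.

**Lemma 4.** *If $v$ has children $l$ and $r$, then*

$$Q_v(b)\le\tfrac12\big(Q_l(b+DB)+Q_r(b+DB)\big)+\delta n .$$

*Proof.* Let $W$ be admissible for $Q_v(b)$. Draw copies $U^1,\dots,U^D$ of $U_r$, independent of each other and of everything else. Put $C_s=(U^s,\phi_r(U^s,Z))$.

We have $I(M_l;C_1,\dots,C_D\mid U_l,W)\le B$. By the chain rule, some $s\le D$ satisfies

$$I(M_l;C_s\mid U_l,W')\le B/D,\qquad\text{where } W'=(W,C_1,\dots,C_{s-1}).$$

Replacing $C_s$ by $(U_r,M_r)$ does not change the joint law of these variables. In addition, $U_l$ is independent of $(U_r,M_r,W')$. Therefore

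$$I(U_l,M_l;U_r,M_r\mid W')\le B/D\le\delta^2n/2.\tag{3}$$

The pair $(W',Z)$ is independent of $(U_l,U_r)$. Each rerun consists of an independent variable and $B$ further bits, so $I(W';Z)\le b+DB$. Thus $W'$ is admissible for both children with budget $b+DB$.

Apply Lemma 3 with $V_1=(\mathcal A_l,M_l)$, $V_2=(\mathcal A_r,M_r)$ and side information $W'$. By (3), its two error terms sum to at most $\delta n$. Finally, $S_v=(S_l+S_r)/\sqrt2$, and $(\mathcal A_v,M_v,W)$ is a function of $(V_1,V_2,W')$. □

Define the *view* of the window as $\mathcal V=(\sigma,\mathcal A_{\rm root},M_{\rm root})$. It contains everything that learner $j$ learns in the window. Let $\Sigma$ be the sum of $Y_a$ over all $N+P$ sources.

**Lemma 5.** $\ \mathbb E\|\mathbb E[\Sigma\mid\mathcal V]\|^2\le12\,\varepsilon Nn$.

*Proof.* Start from $Q_{\rm root}(0)$ and apply Lemma 4 through all $L$ levels. Then apply Lemma 2 at the leaves and average over $\sigma$. By (1),

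$$I(S_{\rm root};\mathcal V)\le\frac B{K+1}+\frac{K\,LDB}P+L\delta n\le3\varepsilon n .$$

By Lemma 1(c), the conditional mean of the private sum $\sqrt N S_{\rm root}$ has second moment at most $6\varepsilon Nn$. The pool sum has second moment $Pn\le\varepsilon Nn$. The triangle inequality in $L^2$ finishes the proof, since $(\sqrt6+1)^2<12$. □

### 5.3 Derive the Regret Bound

Lemma 5 bounds the trace of the Fisher information of one window. We now add these bounds over the windows, in the spirit of [3]. For the analysis, imagine that the last window is completed.

Fix $\theta$. Let $\mathcal F_r$ be generated by the first $r$ views, and let $\Sigma_r$ be the sum for window $r$. Later views are functions of $\mathcal F_r$ and fresh independent variables. Hence $\mathbb E[\Sigma_r\mid\mathcal F_R]=\mathbb E[\Sigma_r\mid\mathcal F_r]$. These vectors are martingale differences, so Lemma 5 gives

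$$\mathbb E_\theta\Big\|\mathbb E_\theta\Big[\sum_r\Sigma_r\,\Big|\,\mathcal F_R\Big]\Big\|^2\le12\varepsilon NRn\le qn,\qquad q:=18\varepsilon T\ge1 .$$

Let $w=w_j(t)$ for any $t$. It is $\mathcal F_R$-measurable, has norm at most one, and depends on $\theta$ only through the vectors $\theta+Y_a$. Differentiating their Gaussian density and using Cauchy–Schwarz,

$$\big|\operatorname{div}_\theta\mathbb E_\theta w\big|=\Big|\mathbb E_\theta\Big\langle w,\sum_r\Sigma_r\Big\rangle\Big|\le\sqrt{qn}.$$

Now draw $\theta\sim\mathcal N(0,\rho^2I_n)$ with $\rho=1/(4\sqrt q)\le1/4$, and put $a=\sqrt{2/\pi}$. Gaussian integration by parts and the inequality $\|\theta\|\ge\|\theta\|_1/\sqrt n$ give

$$|\mathbb E\langle\theta,w\rangle|\le\rho^2\sqrt{qn}=\rho\sqrt n/4,\qquad \mathbb E\|\theta\|\ge a\rho\sqrt n.\tag{4}$$

The mean gradient $\mu$ has coordinates $(2\Phi(\theta_c)-1)/\sqrt n$, where $\Phi$ is the standard normal distribution function. Since $|2\Phi(x)-1-ax|\le a|x|^3/6$,

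$$\mathbb E\|\mu-a\theta/\sqrt n\|\le\tfrac{\sqrt{15}}6a\rho^3\le\tfrac23a\rho^3 .$$

Combining this with (4),

$$\mathbb E\big[\langle\mu,w\rangle+\|\mu\|\big]\ge a\rho\big(a-\tfrac14-\tfrac43\rho^2\big)\ge\rho/3 .$$

Given $\theta$, the gradient $g_t$ is independent of $w_j(t)$. The expected loss of the best comparator is at most $-T\|\mu\|$. Therefore

$$\mathbb E\,\mathbf{Regret}_j\ge\frac{T\rho}3=\frac{T}{12\sqrt{18\varepsilon T}}\ge\frac1{51}\sqrt{T/\varepsilon}.$$

This bound survives averaging over the algorithm's coins. Some fixed $\theta$ and some fixed schedule attain at least the average, which proves Theorem 1. □

## 6 Proofs of Theorem 2 and Corollary 1

This proof has two steps. First, we show that a single possible duplicate lets the adversary correlate a sum of gradients with a secret direction, without revealing that direction. Second, we accumulate this correlation until the stragglers return.

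### 6.1 Conceal a Direction behind One Duplicate

Let $\Omega=\{\pm n^{-1/2}\}^n$. For finitely valued random variables $Y\in\mathbb R^n$ and $V$, define

$$\omega(Y\mid V)=\max\ \mathbb E\langle Y,u\rangle .$$

The maximum is over all couplings in which $u$ is uniform on $\Omega$ and independent of $V$.

**Lemma 6.** *The quantity $\omega$ has the following properties.*

*(a) $\omega(Y\pm Y'\mid V)\le\omega(Y\mid V)+\omega(Y'\mid V)$.*

*(b) Refining $V$ cannot increase $\omega(Y\mid V)$.*

*(c) The value is unchanged if a function of $V$ is added to $Y$, or if a variable independent of $(Y,V)$ is appended to $V$.*

*(d) If $X$ is uniform on $\Omega$, then $\omega(X\mid V)\ge1-\sqrt{2I(X;V)/n}$.*

*Proof.* For (a), extend an optimal coupling to $(Y,Y',V)$, and note that both $u$ and $-u$ are admissible. For (b), refining $V$ restricts the admissible couplings. For (c), the vector $u$ has mean zero given $V$, and it may be chosen independently of the appended variable.

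For (d), we use Marton's inequality [13]. Any law $\nu$ on $\Omega$ has a coupling with the uniform law in which the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(\nu\,\|\,\mathrm{unif})/(2n)}$. Apply this to each conditional law of $X$, and average using Jensen's inequality. The inner product $\langle X,u\rangle$ equals one minus twice the fraction of differing coordinates. □

Let $p=16k$. Consider $2p-1$ sources holding independent uniform vectors $X_a\in\Omega$. Write $S_A=\sum_{a\in A}X_a$, and let $S$ be the total sum.

A *pattern* is a pair $(A,A')$ of sets that together cover the sources. Two relays send $B$-bit messages $M=\phi(A,X_A)$ and $M'=\psi(A',X_{A'})$. We call $(M,M')$ the *transcript*.

**Lemma 7.** *For all functions $\phi$ and $\psi$, some pattern has a transcript $\pi$ with $\omega(S\mid\pi)\ge1/6$.*

*Proof.* Choose a uniform pattern with $|A|=|A'|=p$, and write $A\cap A'=\{i\}$. Given either set, $i$ is uniform in it. By Lemma 1(a), we can fix such a pattern with

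$$I(X_i;M)+I(X_i;M')\le2B/p=n/8.$$

The two messages are independent given $X_i$, so $I(X_i;M,M')\le n/8$. Since $X_i=S_A+S_{A'}-S$, Lemma 6 gives

$$\tfrac12\le\omega(X_i\mid M,M')\le\omega(S_A\mid M)+\omega(S_{A'}\mid M')+\omega(S\mid M,M').$$

One of the three terms is at least $1/6$. If it is the third, we are done.

If it is the first, use the pattern $(A,A'\setminus\{i\})$. The first relay still sends $M$, and the transcript $\pi$ is a function of $(M,X_{A'\setminus\{i\}})$. By Lemma 6(b) and (c),

$$\omega(S\mid\pi)\ge\omega(S\mid M,X_{A'\setminus\{i\}})=\omega(S_A\mid M)\ge1/6 .$$

The second term is handled symmetrically. □

### 6.2 Accumulate the Concealed Direction

Set

$$H=\Big\lfloor\frac{\tau}{2p-1}\Big\rfloor\ge\frac{\tau}{64k},\qquad R=\Big\lfloor\frac\Gamma\tau\Big\rfloor\ge\frac{\Gamma}{2\tau},\qquad C=\Big\lfloor\frac T\Gamma\Big\rfloor\ge\frac T{2\Gamma}.$$

Besides $j$, there are $R$ groups, each with $2p-1$ sources and two relays. This makes at most $34kR$ learners.

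A *cycle* consists of one window for each group. A window runs as follows.

1. Learner $j$ broadcasts to everyone.
2. Each source $a$ of the group predicts $H$ times, always with gradient $X_a$.
3. The relays receive the sources' messages according to a pattern, and then broadcast.
4. Learner $j$ receives the two relay messages.

All remaining copies are delivered at the end of the cycle. The schedule has staleness $\tau$ and delay bound $\Gamma$. After $C$ cycles, it continues in the same way with zero losses.

We choose the gradients at random. At the start of cycle $c$, draw a fresh uniform vector $u_c\in\Omega$. Before a window, let $\mathcal H$ consist of everything that preceded the cycle, together with the earlier transcripts of this cycle. We maintain the inv/ariant that $u_c$ is independent of $\mathcal H$.

The algorithm is deterministic, so $\mathcal H$ determines the states of $j$ and of the current group. It therefore determines the functions $\phi$ and $\psi$. Take the pattern and the optimal coupling of $(X,u)$ from Lemma 7. Draw $X$ from the conditional law of this coupling given $u=u_c$.

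Given $\mathcal H$, the pair $(X,u_c)$ then has the law of the coupling. In particular:

- the vectors $X_a$ are uniform;
- $u_c$ is independent of the new transcript, which preserves the invariant;
- $\mathbb E[\langle S,u_c\rangle\mid\mathcal H]\ge1/6$.

The models of $j$ during the window's predictions are determined by $\mathcal H$. Since the gradients have conditional mean zero, the total expected loss of $j$ is zero.

Let $\Delta_c$ be the sum of all gradients in cycle $c$. Given the earlier cycles, both $\Delta_c$ and $u_c$ have mean zero, and $\langle\Delta_c,u_c\rangle$ has mean at least $HR/6$.

Put $\lambda=1/(4\sqrt C)$. Let $\nu$ be the first $c$ with $\lambda\|u_1+\dots+u_c\|>3/4$, or $C$ if there is none. The comparator

$$w^*=-\lambda\sum_{c\le\nu}u_c$$

has norm at most $3/4+\lambda\le1$. By Doob's inequality, $\Pr(\nu<C)\le\lambda^2C/(3/4)^2=1/9$.

The event $\{c\le\nu\}$ is determined before cycle $c$, so cross terms between different cycles have mean zero. Hence

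$$\begin{aligned}\mathbb E\,\mathbf{Regret}_j&\ge-\mathbb E\Big\langle\sum_c\Delta_c,w^*\Big\rangle=\lambda\sum_{c=1}^C\mathbb E\big[\mathbf 1_{c\le\nu}\langle\Delta_c,u_c\rangle\big]\\&\ge\frac{HR\sqrt C}{27}\ge\frac{\sqrt{\Gamma T}}{5000\,k}.\end{aligned}$$

Some realization attains this value, which proves Theorem 2. □

For Corollary 1, suppose that $k\le\tau/32$ and take $\Gamma=T$. Theorem 2 then gives regret at least $T/(5000k)$ for every $T\ge\tau$. □

**Remark 2.** In [10], a learner sends only after a local update. Both constructions adapt to this rule.

In Theorem 2, give $j$ and each relay one zero-loss prediction before it broadcasts. Only the constants change.

In Theorem 1, give $j$ and each relay one i.i.d. sample per window, and give each source $H=\lceil1/\varepsilon\rceil$ samples. Condition on the $2N$ single samples, and on the deviations of each source's Gaussian vectors from their average. Lemma 5 then applies to the sources' normalized sums. The conditional mean of the window's total has $L^2$ norm at most

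$$\sqrt{12\varepsilon HNn}+\sqrt{2Nn}=O(\sqrt{\varepsilon HNn}).$$

Each window now has $\Theta(HN)$ predictions. Thus the bound $\Omega(\sqrt{T/\varepsilon})$ persists with staleness $O(\tau/\varepsilon)$, once $T$ covers one window.

## 7 Conclusions

On worst-case asynchronous schedules, model-size messages have a cost that no coding removes. With many short-lived learners, they lose linear speed-up. With deterministic algorithms and enough learners, they make the adversarial regret depend on the slowest participant.

These results do not apply to schedules that are known in advance or that mix well. Theorem 1 needs learners that stay away for a long time, as Proposition 1(b) shows. Its separation is also asymptotic, and we do not know its optimal exponent. With polylogarithmically many bits per coordinate, the worst-case factor over $\sqrt T$ lies between $\tau^{1/10}$ and $\tau^{1/2}$, up to logarithms. The optimal dependence on $k$ in Theorem 2 is open as well.
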